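# The Price of Shallow Macros: Tight Bounds on Nesting Depth and Size in Macro-Based Rewritings

Claude

*Autonomous unpublished manuscript*

## Abstract

Kindermann, George, Parsia and Sattler compute size-minimal rewritings of finite formal languages using parameter-free macros, which may be nested to any depth. We determine how far such rewritings can be made shallow. For every fixed $c\ge1$, staying within a factor $c$ of the minimal size requires nesting depth $\Theta(n^{1/(2\lfloor c\rfloor)})$ in the worst case over languages of size $n$. Limiting the depth to $d$, where $1\le d\le\log n$, increases the minimal size by a worst-case factor of
$$\Theta\big((n/\log n)^{1/(d+1)}\,(1+d^2/\log n)\big).$$
More generally, we determine the worst-case size at every depth $d\geq 1$, up to absolute constant factors, for languages of minimal encoding size at most $g$. This holds whenever $C\log n\le g\le n/2$, for an absolute constant $C$. The lower bounds are unconditional and use one binary symbol and one constant. The matching upper bounds hold over every alphabet.

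## 1 Introduction

Naming a repeated expression makes a document shorter, but its reader must then look the name up. If the definition contains further names, one look-up leads to another. A rewriting meant to help people maintain an ontology or a specification should therefore be both small and shallow.

Consider the propositional formulas $t_0=a$ and $t_i=t_{i-1}\land a$. The language $\{t_1,\dots,t_\ell\}$ has quadratic size. The macros $m_1\mapsto a\land a$ and $m_i\mapsto m_{i-1}\land a$ reduce it to linear size, but reading $m_\ell$ now takes $\ell$ successive look-ups. Can a different choice of macros keep the saving and avoid the long chain?

Kindermann et al. (2024) show that size-minimal rewritings with nested macros can be found in polynomial time over alphabets without unary symbols. Nesting is their leading example of a feature whose effect on a rewriting mechanism should be evaluated, and they propose un-nested, or *1-step*, macros for further study. They do not bound the size that nesting saves or the depth that small rewritings need.

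In this paper, we answer both questions up to constant factors. Coming within a fixed factor $c<2$ of their optimum can require depth $\Theta(\sqrt n)$. At factor 2 the required depth drops to $\Theta(n^{1/4})$, and it drops again at each further integer. Forbidding nesting costs a worst-case factor of $\Theta(\sqrt{n/\log n})$, and even depth $\log n$ costs $\Theta(\log n)$. Our main result, Theorem 5.2, gives the trade-off jointly in the size of the language, its minimal encoding size, and the permitted depth.

The proofs record, for each subterm, how often it is written out at each nesting level. These records satisfy a lexicographic inequality in every encoding. Conversely, solutions of the corresponding inequalities yield encodings.

## 2 Preliminaries

Terms are finite labelled trees over an alphabet $\Sigma$. Symbols may have ordered arguments, unordered arguments, or both, and terms are identified up to permuting unordered arguments. A *language* $\mathcal L$ is a finite non-empty set of terms. The *size* of a term is its number of nodes, and the size of a language is the sum of the sizes of its terms. Logarithms are binary.

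Our examples use a constant $a$ and a symbol $f$ with two arguments, which may be ordered or unordered. We write
$$\mathrm{pad}(t)=f(t,a),\qquad \mathrm{dbl}(t)=f(t,t).$$

**Definition 2.1 (Vectors).** Vectors in $\mathbb N^{d+1}$ have coordinates $0,\dots,d$, with unit vectors $\mathbf e_0,\dots,\mathbf e_d$. The *norm* $|x|$ is the sum of the coordinates. We write $x\prec y$ if $x$ is smaller than $y$ in the highest coordinate where they differ.

The order $\preceq$ is total, extends the coordinatewise order, and is compatible with addition. It is preserved by deleting all coordinates below a given one.

There are $\binom{A+\delta}{\delta}$ vectors with $\delta$ coordinates and norm at most $A$. Concatenating vectors shows that
$$\prod_j\binom{A_j+\delta_j}{\delta_j}\le\binom{\sum_jA_j+\sum_j\delta_j}{\sum_j\delta_j}.\tag{1}$$

## 3 Macros and Nesting Depth

### 3.1 Encodings of Bounded Depth

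We use the encodings and the size measure of Kindermann et al.

**Definition 3.1 (Encoding).** Let $M$ be a finite set of fresh constants, called *macros*. Let $\mathcal M$ assign to each macro a non-constant term over $\Sigma\cup M$. A macro $v$ *directly uses* $m$ if $m$ occurs in $\mathcal M(v)$, and this relation must be acyclic. The *expansion* of a term results from replacing macros by their definitions until none remains.

A pair $\mathfrak M=(\mathcal L_M,\mathcal M)$ *encodes* $\mathcal L$ if $\mathcal L$ is the set of expansions of the terms in $\mathcal L_M$. Its size is
$$\mathit{size}(\mathcal L_M)+\sum_{m\in M}\big(1+\mathit{size}(\mathcal M(m))\big).$$
The terms in $\mathcal L_M$ and the right-hand sides $\mathcal M(m)$ are the *bodies* of $\mathfrak M$.

**Definition 3.2 (Level, Depth).** The *level* of a macro $m$, and of its body, is the largest number of macros in a chain of direct uses ending in $m$. Terms in $\mathcal L_M$ have level 0. The *depth* of an encoding is its largest level.

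Thus depth 1 corresponds to 1-step macros. Let $\mathrm{opt}(\mathcal L)$ be the least size of an encoding of $\mathcal L$, and let $\mathrm{opt}_d(\mathcal L)$ be the least size at depth at most $d$. We allow several macros to have the same expansion, and we do not require a macro to be used wherever it could be.

### 3.2 Extremal Problems

We first fix the acceptable loss in size and ask for the depth.

**Problem 1 (Depth of Near-Minimal Encodings).** For $c\ge1$, determine the least $d=D_c(n)$ such that $\mathrm{opt}_d(\mathcal L)\le c\cdot\mathrm{opt}(\mathcal L)$ for every language of size at most $n$.

Next, we fix the depth and ask for the size. The answer depends on how compressible the language is.

**Problem 2 (Size of Shallow Encodings).** Determine
$$F(n,g,d)=\max\{\mathrm{opt}_d(\mathcal L):\mathit{size}(\mathcal L)\le n,\ \mathrm{opt}(\mathcal L)\le g\}.$$

**Problem 3 (Price of Bounded Depth).** Determine
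$$P(n,d)=\max\{\mathrm{opt}_d(\mathcal L)/\mathrm{opt}(\mathcal L):\mathit{size}(\mathcal L)\le n\}.$$

## 4 Properties of Shallow Encodings

**Definition 4.1 (Copy, Profile).** Fix an encoding of $\mathcal L$ of depth at most $d$, and let $u$ be a non-constant subterm in $\mathcal L$. A *copy* of $u$ is a $\Sigma$-labelled node of a body such that the subterm rooted there expands to $u$. The *profile* $\pi(u)\in\mathbb N^{d+1}$ counts, in coordinate $i$, the copies of $u$ in bodies of level $i$.

**Lemma 4.1 (Profile Inequality).** Let $\nu(v,u)$ be the number of arguments of $v$ that equal $u$. Then
$$\pi(u)\succeq[u\in\mathcal L]\,\mathbf e_0+\sum_v\nu(v,u)\,\pi(v),$$
where $v$ ranges over the distinct non-constant subterms in $\mathcal L$. In particular, $\pi(u)\neq0$, and $\pi(u)\succeq\pi(v)$ whenever $u$ is a subterm of $v$.

*Proof.* Denote the right-hand side by $\sigma$. Mark every child of a copy of any $v$ whose subterm expands to $u$. If $u\in\mathcal L$, also mark the root of one term in $\mathcal L_M$ that expands to $u$. Exactly $\sigma_i$ marked nodes lie at level $i$, and none is the root of a macro's body. Each marked node is a copy of $u$ or is labelled with a macro that expands to $u$.

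If no macro expands to $u$, then $\pi(u)\ge\sigma$ coordinatewise. Otherwise, choose such a macro $m$ of largest level $j$. Macros occurring in bodies of level at least $j$ have level greater than $j$. Hence all marked nodes in those bodies are copies of $u$. The root of $\mathcal M(m)$ is a further copy at level $j$. So $\pi(u)_i\ge\sigma_i$ for $i>j$ and $\pi(u)_j>\sigma_j$, which gives $\pi(u)\succ\sigma$. ∎

For the upper bounds, fix a size-minimal encoding $(\mathcal L_M,\mathcal M)$ of $\mathcal L$. Distinct terms in $\mathcal L_M$ have distinct expansions, since otherwise one could be dropped. Every macro occurs at least twice in the bodies, since otherwise it could be deleted or inlined at a saving.

Let $\mu(m)$ and $\mu(v,m)$ count the occurrences of $m$ in $\mathcal L_M$ and in $\mathcal M(v)$, respectively. Put
$$w(m)=\mathit{size}(\mathcal M(m))-1,\qquad \mathrm{occ}(m)=\mu(m)+\sum_v\mu(v,m)\,\mathrm{occ}(v).$$
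Both are positive. Expanding $\mathcal L_M$ replaces $m$ exactly $\mathrm{occ}(m)$ times, adding $w(m)$ nodes each time. Therefore
$$|M|\le\sum_mw(m)\le\mathrm{opt}(\mathcal L),\qquad\sum_mw(m)\,\mathrm{occ}(m)\le\mathit{size}(\mathcal L).\tag{2}$$

**Lemma 4.2 (Realising Profiles).** Suppose that $\beta\colon M\to\mathbb N^{d+1}$ satisfies
$$\beta(m)\succeq\mu(m)\,\mathbf e_0+\sum_v\mu(v,m)\,\beta(v)\quad\text{for all }m.\tag{3}$$
Then $\mathrm{opt}_d(\mathcal L)\le\mathrm{opt}(\mathcal L)+\sum_mw(m)(|\beta(m)|-1)$.

*Proof.* We process each macro $m$ after all macros that use it. We give it a label in $\{0,\dots,d\}$ and a vector $\alpha(m)$ that is coordinatewise at most $\beta(m)$. Put
$$\sigma(m)=\mu(m)\,\mathbf e_0+\sum_v\mu(v,m)\,\alpha(v).$$
By induction and (3), $\sigma(m)\preceq\beta(m)$.

- If $\sigma(m)$ and $\beta(m)$ agree in all coordinates above 0, give $m$ label 0 and put $\alpha(m)=\sigma(m)$.
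- Otherwise, the label of $m$ is the highest coordinate $j$ where they differ. Obtain $\alpha(m)$ from $\sigma(m)$ by adding 1 in coordinate $j$ and setting all lower coordinates to 0.

In both cases $\alpha(m)\le\beta(m)$ coordinatewise.

Keep only the definitions of macros with positive labels, and give the terms in $\mathcal L_M$ label 0. In each remaining body of label $j$, replace macros of label at most $j$ by their original definitions until none is left. Labels now increase strictly along direct uses, so the depth is at most $d$.

By induction in the same order, $\mathcal M(m)$ is written $\alpha(m)_j$ times into bodies of label $j$. Indeed, the symbol $m$ arises there $\sigma(m)_j$ times, and it is replaced exactly when $j$ is at least its label. If $m$ is kept, its own definition contributes once more at its label.

The new size is thus at most $\mathit{size}(\mathcal L_M)+2|M|+\sum_mw(m)|\beta(m)|$. The original size is $\mathit{size}(\mathcal L_M)+2|M|+\sum_mw(m)$. ∎

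## 5 Tight Bounds for Encodings

### 5.1 Solving Problem 1

**Theorem 5.1.** For every fixed real $c\ge1$, we have $D_c(n)=\Theta(n^{1/(2\lfloor c\rfloor)})$, with constants depending on $c$.

*Proof.* Put $K=\lfloor c\rfloor$.

*Lower bound.* Fix an integer $W$ with $c(2W+3)<2W(K+1)$. Let $\ell=\lfloor\sqrt{n/(3W)}\rfloor$ and
$$\mathcal L=\{\mathrm{pad}^{iW}(a):1\le i\le\ell\}.$$
This language has size at most $n$. Defining each member from its predecessor shows that $\mathrm{opt}(\mathcal L)\le\ell(2W+3)$.

Consider an encoding of depth at most $d$. Among the profiles of the $W$ terms $\mathrm{pad}^j(a)$ with $(i-1)W<j\le iW$, let $x_i$ have least norm. Lemma 4.1 gives $x_i\succeq x_{i+1}+\mathbf e_0$, so the $x_i$ are distinct. At most $\binom{K+d+1}{K}\le(d+2)^K$ of them have norm at most $K$. Every copy has two children, so the encoding has size at least
$$2W(K+1)\big(\ell-(d+2)^K\big).$$
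By the choice of $W$, this can be at most $c\ell(2W+3)$ only if $(d+2)^K=\Omega(\ell)$.

*Upper bound.* Take a size-minimal encoding of any language of size at most $n$. For $0\le j\le\log n$, let *band* $j$ contain the macros with $2^j\le\mathrm{occ}(m)<2^{j+1}$. A macro occurs at most once in the bodies of its own band, since two such occurrences would put it in a higher band.

Let the *rank* of $m$ be the number of macros in a longest chain of direct uses that stays in its band and ends in $m$. Because every macro occurs at least twice, $\mathrm{occ}$ increases strictly along direct uses. By (2), band $j$ has at most $n/2^j$ members. Its ranks are therefore at most $H_j=\min\{2^j,n/2^j\}$.

Reserve $\delta_j=\lceil KH_j^{1/K}\rceil$ coordinates for band $j$, above coordinate 0 and above those of all lower bands. The number of non-zero vectors of norm at most $K$ on these coordinates is
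$$\binom{K+\delta_j}{K}-1\ge(1+\delta_j/K)^K-1\ge H_j.$$
If $m$ has rank $i$, let $\beta(m)$ be the $i$-th smallest of them.

The right-hand side of (3) vanishes above the coordinates of the band of $m$. On these coordinates it is either zero or the vector of a macro of smaller rank. Hence (3) holds. Lemma 4.2 and (2) give an encoding of size at most $K\cdot\mathrm{opt}(\mathcal L)$. Summing two geometric series bounds its depth by $\sum_j\delta_j=O(n^{1/(2K)})$. ∎

### 5.2 An Upper Bound for Problem 2

For integers $n,g,d$ with $d\ge1$ and $1\le g\le n/2$, put
$$r=\log(n/g),\qquad\gamma=\frac r{d+1},\qquad\lambda=\min\{r,\ \log(2+g/d)\},$$
and define
$$\rho(n,g,d)=\begin{cases}2^\gamma\left(\min\{1,\lambda/d\}+\lambda/\gamma\right)&\text{if }d\le r,\\[4pt]1+\lambda/\log(2d/r)&\text{if }d>r.\end{cases}$$
The numbers $r$, $\lambda$ and $\rho$ are at least 1. For $r/24\le d\le8r$, both $\rho$ and the first expression are $\Theta(\lambda)$. From now on, implicit constants are absolute unless stated otherwise.

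To solve (3), we round $\mathrm{occ}(m)$ up to a number with few significant bits. We then pay that amount using coins of at most $d+1$ denominations.

**Lemma 5.1 (Depth Reduction).** For $d\ge1$ and $1\le g\le n/2$, we have $F(n,g,d)=O(g\rho)$.

*Proof.* Fix a language with $\mathit{size}(\mathcal L)\le n$ and $\mathrm{opt}(\mathcal L)\le g$, and a size-minimal encoding. For a parameter $D\geq 1$, put $p=\lceil\log(2+g/D)\rceil$.

Recursively, let $y(m)$ be the least integer that is at least $\mu(m)+\sum_v\mu(v,m)y(v)$ and whose binary ones lie within $p+1$ consecutive positions. Each rounding costs a factor of at most $1+2^{-p}$, and chains have at most $g$ macros. Hence $y(m)\le4^D\mathrm{occ}(m)$, and (2) gives
$$\sum_mw(m)y(m)\le4^Dn.\tag{4}$$

Take at most $d+1$ integer denominations $1=c_0<c_1<\cdots$. Let $\beta(m)$ count the coins used to pay $y(m)$ greedily, largest first. This is the $\preceq$-greatest vector of value $y(m)$. The right-hand side of (3) has value at most $y(m)$, and adding coins of value 1 brings it to exactly $y(m)$. Thus (3) holds. By Lemma 4.2, it remains to bound $\sum_mw(m)|\beta(m)|$.

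*Case $d\le8r$.* Put $D=d$, $h=\lceil\gamma\rceil+4$ and $S=\min\{d,h\}$. For a shift $s\in\{0,\dots,S-1\}$, use $c_i=2^{ih-s}$ for $1\le i\le d$. Since $c_d\ge8^d2^{d\gamma}$, (4) shows that the largest coin contributes at most $g2^{\gamma-d}\le g2^\gamma/d$.

The other coins pay for groups of at most $h$ consecutive bits. For each macro, their number is at most

1. $d\,2^h$;
2. $(p/h+2)2^h$, since at most $p/h+2$ groups are non-zero;
3. $(p+1)2^h/S$ on average over $s$.

For the third bound, a one in position $z$ needs at most $2^{(z+s)\bmod h}$ of these coins. Over the $S$ shifts, these powers are distinct and sum to less than $2^h$.

If $\lambda=r$, then $\lambda/\gamma=d+1$ and we use the first bound. Otherwise $p\le2\lambda$. We then use the second bound if $\lambda\ge d$, and the third, with $1/S\le1/d+1/\gamma$, if $\lambda<d$. In each case some shift gives a total of $O\big(g2^\gamma(\min\{1,\lambda/d\}+\lambda/\gamma)\big)=O(g\rho)$.

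*Case $d>8r$.* Put $D=r$, $h=\lfloor\log(d/(4r))\rfloor\ge1$ and $q=\lceil3r/h\rceil\le4r$. Use the denominations $j2^{ih}$ for $1\le j<2^h$ and $0\le i<q$, together with $2^{qh}$. There are at most $d+1$ of them. By (4), the largest contributes at most $4^rn/8^r=g$.

Each non-zero digit among the lowest $q$ digits in base $2^h$ needs one further coin. This makes at most $\min\{q,p/h+2\}$ further coins per macro. Since
$$p\le\log(2+g/d)+\log(2d/r)\quad\text{and}\quad\log(2d/r)\le5h,$$
this number is $O(1+\lambda/\log(2d/r))$. ∎

### 5.3 A Matching Lower Bound for Problem 2

A single chain, as in Theorem 5.1, only has quadratically more nodes than its minimal encoding. To cover highly compressible languages, we stack chains and place doublings between them.

**Definition 5.1 (Blocks, Segments).** Fix integers $b,k,W\ge1$ and $h,h_0\ge0$, and put $\ell=2^k$. For a term $t$, define
$$u_i=\mathrm{pad}^{(\ell-i+1)W}(t)\quad(1\le i\le\ell),$$
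$$s_1=u_1,\qquad s_i=f(s_{i-1},u_i)\quad(2\le i\le\ell),\qquad T(t)=\mathrm{dbl}^h(s_\ell).$$
An application of $T$ is a *block*. Its $i$-th *segment* consists of the $W$ terms $\mathrm{pad}^j(t)$ with $(\ell-i)W<j\le(\ell-i+1)W$. The *block language* is
$$\mathcal B=\{\mathrm{dbl}^{h_0}(T^b(a))\}.$$
We number its blocks $1,\dots,b$ from the root downwards.

All terms in all segments are distinct, because their sizes differ. If $t$ has $x$ leaves, then $T(t)$ has at most $2^{h+k}(x+\ell W)$ leaves. Moreover, $\mathcal B$ has at most $b(\ell W+\ell-1+h)+h_0$ distinct non-constant subterms, and each can be named at cost 4. Hence
$$\mathit{size}(\mathcal B)\le6\ell W\,2^{h_0+b(h+k)},\qquad\mathrm{opt}(\mathcal B)\le8b\ell W+4(bh+h_0).\tag{5}$$

Fix a smallest encoding of $\mathcal B$ of depth at most $d$, and write its size as $\kappa\,b\ell W$. We bound $\kappa$ from below.

In a block $T(t)$, let $x_i$ be a profile of least norm in segment $i$, and put $x_0=0$. Lemma 4.1 gives $\pi(s_i)\succeq2^h\pi(T(t))$. For $i\ge2$, the term $u_i$ is an argument of two distinct terms: $s_i$, and the smallest term $\mathrm{pad}(u_i)$ of segment $i-1$. Applying the lemma again, and using $u_1=s_1$, we get
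$$x_i\succeq x_{i-1}+2^h\pi(T(t))\quad(1\le i\le\ell),\qquad\pi(t)\succeq x_\ell\quad\text{if }t\ne a.\tag{6}$$

For block $j$, let $K_j$ be twice the mean norm of $x_1,\dots,x_\ell$, rounded down. Counting copies gives
$$\sum_jK_j\le2b\kappa.\tag{7}$$
Call one of these vectors *light* if its norm is at most $K_j$. At least $\ell/2$ of them are light. Let $i_j$ be the highest non-zero coordinate of the last light vector, and let $q_j$ be its entry there. Then $1\le q_j\le K_j$. Put
$$i_0=0,\qquad q_0=2^{h_0},\qquad\delta_j=i_j-i_{j-1},\qquad\Delta_j=2^hq_{j-1}.$$
By (6) and Lemma 4.1, the top term of block $j$ has profile at least $q_{j-1}\mathbf e_{i_{j-1}}$ in the order $\preceq$. Thus $\delta_j\ge0$ and $\sum_j\delta_j\le d$.

Now delete the coordinates below $i_{j-1}$ from the light vectors of block $j$. By (6), the resulting sequence has the following properties.

> $(*)$ It has at least $\ell/2$ vectors, each of norm at most $K_j$ and supported on the coordinates $i_{j-1},\dots,i_j$. Their entries in coordinate $i_j$ are at most $q_j$. In the order $\preceq$, each is at least its predecessor plus $\Delta_j\mathbf e_{i_{j-1}}$, where the first has predecessor 0.

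In particular,
$$\delta_j=0\quad\text{implies}\quad K_j\ge q_j\ge\Delta_j\ell/2.\tag{8}$$

The next lemma treats encodings with fewer levels than blocks. It shows that saving a level is expensive even if the cost is spread over many blocks.

**Lemma 5.2 (Fewer Levels than Blocks).** If $h_0=k$ and $b>d$, then
$$\kappa\ge\frac{(b-d)\,k\,2^{h+k}}{32\,b}.$$

*Proof.* Put $X=2^{h+k}$. Suppose first that $\delta_j=1$. The upper coordinate in $(*)$ takes at most $q_j+1\le2q_j$ values. For each value, the lower entries lie in $[0,K_j]$ and are at least $\Delta_j$ apart. So $\ell/2\le2q_j(1+K_j/\Delta_j)$. Consequently,
$$\delta_j=1\text{ and }q_j\le\ell/8\quad\text{imply}\quad K_j\ge\frac X8\cdot\frac{q_{j-1}}{q_j}.\tag{9}$$

Since $\sum_j\delta_j\le d$, the zeros in $\delta_1,\dots,\delta_b$ outnumber the entries greater than 1 by at least $b-d$. Cut the sequence after every zero. At least $b-d$ pieces then consist of some number of ones, possibly none, followed by a zero.

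Consider such a piece, with indices $j_0<j\le j_1$. We have $q_{j_0}\ge\ell/2$, either by (8) or because $j_0=0$. Let $j_*$ be the last index in $[j_0,j_1-1]$ with $q_{j_*}>\ell/8$. By (8) and (9),
$$\sum_{j=j_*+1}^{j_1}K_j\ge\frac X8\left(\sum_{j=j_*+1}^{j_1-1}\frac{q_{j-1}}{q_j}+4q_{j_1-1}\right).$$
The summands in parentheses have product $4q_{j_*}\ge\max\{4,\ell/2\}$. Since $x\ge\log x$ for all $x>0$, their sum is at least $\max\{2,k-1\}\ge k/2$.

Each of these pieces therefore contributes at least $Xk/16$ to $\sum_jK_j$. The claim follows from (7). ∎

When a block can use many levels, we count the available profiles. The factors $q_j$ cancel between consecutive blocks, so the count does not lose a level at each block boundary.

**Lemma 5.3 (Counting across Blocks).** If $h=h_0=0$ and $Z=\lfloor4b\kappa\rfloor$, then
$$2^{b(k-2)}\le\binom{Z+d+1}{d+1}.$$

*Proof.* Here $q_0=1$ and $\Delta_j=q_{j-1}$. We claim that
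$$\frac\ell4\le\frac{q_j}{q_{j-1}}\binom{K_j+q_{j-1}+\delta_j}{\delta_j}.\tag{10}$$
For $\delta_j=0$ this follows from (8). Otherwise, consider all vectors $x+s\,\mathbf e_{i_{j-1}}$, where $x$ is a vector from $(*)$ and $0\le s<q_{j-1}$. They are distinct, so there are at least $q_{j-1}\ell/2$ of them. Their coordinate $i_j$ takes at most $2q_j$ values, and their other $\delta_j$ coordinates sum to at most $K_j+q_{j-1}$. This proves (10).

Multiplying over all blocks gives
$$(\ell/4)^b\le\binom{(q_b-1)+1}{1}\prod_{j=1}^b\binom{K_j+q_{j-1}+\delta_j}{\delta_j}.$$
We have $1+\sum_j\delta_j\le d+1$ and, by (7),
$$(q_b-1)+\sum_j(K_j+q_{j-1})\le2\sum_jK_j\le Z.$$
Now apply (1). ∎

**Theorem 5.2.** There is an absolute constant $C$ such that, for all integers $n\geq 2$, $d\ge1$ and $g$ with $C\log n\le g\le n/2$,
$$F(n,g,d)=\Theta\big(g\cdot\rho(n,g,d)\big).$$
The lower bound is attained by languages consisting of one term over $\{f,a\}$.

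*Proof.* The upper bound is Lemma 5.1. For the lower bound, take $C=2^{20}$.

Suppose that $\lambda\ge20$. Call parameters as in Definition 5.1 *admissible* if
$$b\le6d,\qquad k\le\lambda/2,\qquad h_0+b(h+k)\le r.$$
Since $2+g/d\ge2^{20}$, they satisfy $b\ell\le6d\sqrt{2+g/d}\le g/24$. Choose $W=\lfloor g/(24b\ell)\rfloor\geq 1$. By (5), we have $\mathit{size}(\mathcal B)\le n$ and $\mathrm{opt}(\mathcal B)\le g/3+4r\le g$. Hence
$$F(n,g,d)\ge\kappa\,b\ell W\ge\kappa g/48.$$
It therefore suffices to find admissible parameters with $\kappa=\Omega(\rho)$. If $\gamma\ge12$, then $d\le r$, $r\ge24$ and $g/d\ge C$, so $\lambda\ge20$ holds automatically.

*Case 1: $\gamma\ge12$ and $\lambda\le\gamma$.* Choose
$$b=d+\lceil d/\gamma\rceil,\qquad k=h_0=\lceil\min\{\lambda,d\}/4\rceil,\qquad h=\lfloor(r-k)/b\rfloor-k.$$
Then $b\le2d$ and $k\le\min\{d,\lambda/2\}$. Also $b\le(d+1)(1+1/\gamma)$, so $r/b\ge\gamma-1$ and $h+k\ge\gamma-3$. In particular $h\ge0$, and the parameters are admissible. Lemma 5.2 gives
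$$\kappa=\Omega\big(2^\gamma\min\{\lambda,d\}\,(1/d+1/\gamma)\big).$$
If $\lambda\le d$, this is $\Omega(\rho)$. If $\lambda>d$, it is $\Omega(2^\gamma)$, while $\rho\le2\cdot2^\gamma$.

*Case 2: $\gamma\ge12$ and $\lambda>\gamma$.* Choose
$$b=\lceil2r/\lambda\rceil,\qquad k=\lfloor r/b\rfloor,\qquad h=h_0=0.\tag{11}$$
Then $b\le3r/\lambda\le3(d+1)$ and $1\le k\le\lambda/2$, so the parameters are admissible. Moreover,
$$b(k-2)\ge r-3b\ge(d+1)(\gamma-9).$$
Lemma 5.3 and the estimate $\binom xy\le(ex/y)^y$ yield $1+Z/(d+1)\ge2^{\gamma-9}/e>2$. Thus $Z=\Omega((d+1)2^\gamma)$, and
$$\kappa\ge\frac Z{4b}\ge\frac{Z\lambda}{12r}=\Omega(2^\gamma\lambda/\gamma)=\Omega(\rho).$$

*Case 3: $\gamma<12$.* Here $d>r/24$. If $d\le r$, replacing $d$ by $\lfloor r\rfloor+1$ does not increase $F$ and changes $\rho$ by at most a constant factor. So assume $d>r$.

If $\lambda<20$, then $\rho=O(1)$. In this case the term $\mathrm{pad}^{\lfloor(g-1)/2\rfloor}(a)$ suffices, because each of its non-constant subterms needs a copy.

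Otherwise use (11) again. Now $b\le3r/\lambda\le r/6$, so the parameters are admissible and $b(k-2)\ge r/2$. Lemma 5.3 gives
$$2^{r/2}\le\binom{Z+d+1}{Z},$$
and in particular $Z\ge1$. If $Z<r$, the right-hand side is at most $(3ed/Z)^Z$. Writing $y=r/Z$, we obtain
$$y/2\le\log(3ed/r)+\log y\le\log(3ed/r)+y/4+2.$$
Hence $Z=\Omega(r/\log(2d/r))$, which also holds if $Z\ge r$. It follows that $\kappa\ge Z\lambda/(12r)=\Omega(\lambda/\log(2d/r))$. Since every segment term has a copy, also $\kappa\ge1$. Thus $\kappa=\Omega(\rho)$. ∎

For example, in the range of the theorem, the worst-case size with 1-step macros is $F(n,g,1)=\Theta(\sqrt{ng})$.

### 5.4 Solving Problem 3

Maximising over $g$ reveals a change of behaviour at $d\approx\sqrt{\log n}$.

**Theorem 5.3.** For sufficiently large $n$, uniformly in $d\ge1$,
$$P(n,d)=\begin{cases}\Theta\!\left(\left(\dfrac n{\log n}\right)^{1/(d+1)}\left(1+\dfrac{d^2}{\log n}\right)\right)&\text{if }d\le\log n,\\[12pt]\Theta\!\left(1+\dfrac{\log n}{\log(2d/\log n)}\right)&\text{if }d>\log n.\end{cases}$$

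*Proof.* Put $N=\log n$ and $B=(n/N)^{1/(d+1)}$.

*Lower bound.* We use $P(n,d)\ge F(n,g,d)/g$ and Theorem 5.2.

For $d\le N$, take $g=\lceil CN2^{d/2}\rceil$. Then $N/3\le r\le N$, $\lambda\ge d/3$ and $2^\gamma=\Omega(B)$. If $d\le r$, this gives $\rho=\Omega(B(1+d^2/N))$. If $d>r$, both $\rho$ and the claimed bound are $\Theta(N)$.

For $N<d\le n^{1/4}$, take $g=\lceil\sqrt n\rceil$, so that $r$ and $\lambda$ are $\Theta(N)$. For larger $d$, the claimed lower bound is constant.

*Upper bound.* Let $\mathcal L$ have size $n'\le n$, and put $g=\mathrm{opt}(\mathcal L)$. The product of the size of $\mathcal L_M$ and the sizes of all macro bodies is at least $n'$, so $g\ge\log n'$. We may assume $g\le n'/2$, since otherwise the ratio is below 2. By Lemma 5.1, it suffices to bound $\rho=\rho(n',g,d)$. Note that $\lambda\le r\le N$.

If $d>N$, then $\rho\le1+N/\log(2d/N)$. Now let $d\le N$, and put $u=N/(d+1)$.

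If $d>r$ or $r\le N/2$, then $\rho=O(d\,2^{u/2})$. This suffices, because $d\le2ud^2/N$ and $u2^{u/2}=O(2^{3u/4})=O(B)$.

Otherwise, write $g=tN$. Then $t\ge1/2$, since $g\ge r>N/2$. We have $2^\gamma\le Bt^{-1/(d+1)}$ and
$$\frac\lambda\gamma\le\frac{4d}N\big(\log(N/d)+\log(2+t)\big)=O\!\left(1+\frac dN\log(2+t)\right).$$
Finally, $t^{-1/(d+1)}=O(1)$ and $t^{-1/(d+1)}\log(2+t)=O(d)$. Thus $\rho=O(B(1+d^2/N))$. ∎

The same arguments determine the value of one additional level.

**Corollary 5.1 (Consecutive Depths).** For fixed $d\ge1$, the largest value of $\mathrm{opt}_d(\mathcal L)/\mathrm{opt}_{d+1}(\mathcal L)$ over languages of size at most $n$ is $\Theta(n^{1/(d+2)})$, with constants depending on $d$.

*Proof.* Put $n'=\mathit{size}(\mathcal L)$ and $g=\mathrm{opt}_{d+1}(\mathcal L)$, and assume as before that $g\le n'/2$. Each round of expansion multiplies the size by at most $g$, so $n'\le g^{d+2}$. Lemma 5.1 bounds the ratio by $O((n'/g)^{1/(d+1)})=O(n^{1/(d+2)})$.

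Conversely, take $\mathcal B$ with $b=d+1$, $k=h_0=1$ and $W=2^h$. Its size is $O(2^{h(d+2)})$. Naming the term $s_\ell$ of each block gives an encoding of depth $d+1$ and size $O(2^h)$. Lemma 5.2 gives $\mathrm{opt}_d(\mathcal B)=\Omega(4^h)$. Choose $h$ as large as the size bound $n$ permits. ∎

## 6 Related Work

The encoding model is due to Kindermann et al. (2024). They also ask about the computational complexity of minimisation with 1-step macros, which is a separate question from the succinctness studied here. Parameter-free macros are closely related to common subexpression elimination (Downey, Sethi and Tarjan 1980) and to regular straight-line tree grammars (Bousquet-Mélou et al. 2013).

The closest quantitative results concern a single line. Binomial trade-offs appear in data-structure dynamisation (Bentley and Saxe 1980; Mathieu et al. 2021) and in checkpointing (Griewank 1992). Dinitz, Elkin and Solomon (2008) determine the trade-off between the depth and weight of spanning trees on $\ell$ equally spaced points. At depth $h<\log\ell$, the weight grows by a factor of $\Theta(h\ell^{1/h})$.

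The chain language of Theorem 5.1 is the counterpart of that line, and its lower bound adapts this classical counting argument. A chain also gives the lower bound of Theorem 5.3 for $d\ge\log n$. For fixed $d$, however, it gives only half the correct exponent. Our contributions are the stacked construction, its analysis through profiles, and matching upper bounds for arbitrary sharing of subterms. The use of number representations follows the dynamisation literature. Grouping nodes by the logarithm of their number of occurrences is one half of the decomposition of Ganardi, Jeż and Lohrey (2021).

The latter authors prove that string and tree straight-line programs can be balanced to depth $O(\log n)$ with a constant-factor increase in size. Their tree programs have parameters. Theorem 5.1 shows that, without parameters, every fixed size factor requires polynomial depth in the worst case. Other limits to balancing are known for path-balanced string grammars (Ganardi 2021) and two-dimensional grammars (Boneh et al. 2025). Casel et al. (2021) study one-level and multi-level grammars for strings. Those models can name pieces that are not subterms, so their bounds do not determine ours.

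## 7 Conclusions and Outlook

We have determined, up to constant factors, the worst-case cost of limiting the nesting of parameter-free macros. No choice of macros makes near-minimal rewritings shallow in general. The best worst-case guarantees are already reached by taking a size-minimal encoding and inlining selected occurrences of its macros.

Our constants are not optimised, and the lower bounds use constructed languages. It remains to measure how deeply the minimal encodings of real ontologies are nested, and how much size Lemma 4.2 gives up when it flattens them.
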